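# EXACT ASYMPTOTICS FOR THE LIKELIHOOD-RATIO TEST OF CONVEXITY IN FIVE OR MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a function is simulated, with independent Gaussian errors of known variance, at $r$ points drawn from a positive continuous density on a polytope of dimension $d\ge5$. The likelihood-ratio test of convexity measures the distance from the data to their convex least-squares fit. We show that as $r\to\infty$ the noise acts on this fit as a deterministic reward for curvature. For a linear function, the rescaled fit converges to a nonrandom, nonlinear shape, and the statistical dimension of the cone of convex vectors is asymptotic to a constant times $r^{1-4/d}$. With $o(r^{4/d})$ replications per point, we find the exact distance from the cone beyond which the test detects all functions with a given bound. For a fixed number of replications this distance has the suboptimal order $r^{-1/d}$. If in addition the design is uniform and $d\ge7$, the fit misses the minimax rate at every smooth strongly convex function.

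## 1 INTRODUCTION

Suppose that a simulation model returns noisy values of a function $g$ at $r$ design points, and that we must decide whether some convex function agrees with $g$ there. The vectors with this property form a cone $\mathbb C\subset\mathbb R^r$. The likelihood-ratio test rejects convexity when the data are far from $\mathbb C$. Its null law is a chi-bar-square distribution whose weights are usually found by simulation (Silvapulle and Sen 2001).

Jian, Henderson, and Hunter (2014) review this test and propose a Bayesian alternative, developed further in Jian and Henderson (2020). They note that linear functions are least favorable and suggest that too many design points can be harmful. This raises three questions about the classical test. What happens at a linear function when $r$ is large? How much non-convexity is needed for rejection? How does the answer depend on the design and on the number of replications?

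The related literature falls into three groups. The first constructs other tests of convexity (Juditsky and Nemirovski 2002; Baraud, Huet, and Laurent 2005; Abrevaya and Jiang 2005). The second gives concentration bounds and normal approximations for general cones (Amelunxen et al. 2014; Goldstein, Nourdin, and Peccati 2017; Han, Sen, and Shen 2022). These involve quantities, such as the statistical dimension, that must still be evaluated for the cone at hand.

The third group studies the convex least-squares fit. It is consistent (Seijo and Sen 2011; Lim and Glynn 2012), and for $d=1$ and linear $g$ its rescaled error has a random limit (Chen and Wellner 2016). The closest work to ours is Kur et al. (2024). For grid designs on polytopes with $d\ge5$, they show that, up to logarithmic factors, the squared error is $r^{-4/d}$ at a linear function and $r^{-2/d}$ in the worst case. The latter exceeds the minimax rate $r^{-4/(d+4)}$ and is attained at piecewise linear functions that change with $r$. Kur, Putterman, and Rakhlin (2023) trace suboptimality of least squares to bias. We know of no earlier result for $d\ge5$ giving a leading constant or a limit of the rescaled fit.

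In this paper we identify the leading-order effect of the noise, for i.i.d. design points with density $\rho$ on a polytope $S$ of dimension $d\ge5$. It is governed by

$$A(u)=\int_S\rho^{\,1-2/d}\,(\det D^2u)^{1/d}\,dx\tag{1}$$

and by a constant $\beta$ that depends only on $d$. The largest empirical inner product between standard Gaussian noise and a convex function close to a smooth convex $u$ is asymptotically $\beta A(u)r^{-2/d}$ (Theorem 6). With $n$ replications of variance $\sigma^2$ at each point, this has three consequences.

1. At a linear function, the rescaled error of the fit converges to the unique convex maximizer of $A(u)-\frac12\int u^2\rho$. This determines the statistical dimension of $\mathbb C$ to first order and gives a normal limit for the chi-bar-square weights (Theorem 8 and Corollary 9).
2. Curvature hides non-convexity. Let $n=o(r^{4/d})$, and let the convex vector nearest to $g$ come, asymptotically, from a smooth function $u$. The rejection threshold for the mean squared distance from $g$ to $\mathbb C$ is then $2\beta\sigma A(u)n^{-1/2}r^{-2/d}$. This yields the exact worst-case detection radius (Theorem 10).
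3. For a uniform design and fixed $n$, the squared error of the fit is at least of order $r^{-5/(2d)}$ at every smooth strongly convex function, including $|x|^2$ (Theorem 12).

The use of a cell problem follows stochastic homogenization (Dal Maso and Modica 1986). That affine invariance forces a power of the Hessian determinant is familiar from affine surface area (Ludwig and Reitzner 1999).

Section 2 states the model and Section 3 collects preliminary bounds. Section 4 proves the main theorem, and Section 5 applies it. Section 6 discusses implications and limitations.

We write $|\cdot|$ for Euclidean length or volume, $S^\circ$ for the interior of $S$, and $\Rightarrow$ for convergence in distribution. For a parallelepiped $P$, $tP$ is its dilation about its center. We put $Q=[-\frac12,\frac12]^d$ and $q(x)=|x|^2/2$. Constants $c,C>0$ do not depend on $r$ and may change between lines.

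## 2 PROBLEM STATEMENT, ASSUMPTIONS, AND NOTATION

Two assumptions hold throughout.

1. The set $S\subset\mathbb R^d$ is a compact convex polytope with nonempty interior, and $d\ge5$ is fixed. The design points $x_1,x_2,\ldots$ are i.i.d. with a density $\rho$ that is continuous and positive on $S$.
2. The average of the $n$ replications at $x_i$ is $Y_i=g(x_i)+\tau\xi_i$, for $i\le r$. Here $\tau=\sigma/\sqrt n$, $\sigma>0$ is fixed and known, and the $\xi_i$ are i.i.d. $N(0,1)$, independent of the design. Both $n$ and $g$ may depend on $r$.

We identify a function with its vector of values at the design points. Let $\langle f,h\rangle_r=r^{-1}\sum_{i\le r}f(x_i)h(x_i)$, with norm $\|\cdot\|_r$, and let $\|\cdot\|$ be the norm of $L^2=L^2(\rho)$.

Let $\mathcal K$ be the set of finite convex functions on $S^\circ$, with the topology of uniform convergence on compact sets. Their value vectors form the closed convex cone $\mathbb C$. A function is *smooth* if it is $C^2$ on a neighborhood of $S$. By Alexandrov's theorem, each $u\in\mathcal K$ has a second-order Taylor expansion almost everywhere. Its Hessian $D^2u$, used in (1), is the density of the absolutely continuous part of a positive semidefinite measure, the distributional Hessian (Evans and Gariepy 2015). The functional $A$ is concave and positively homogeneous, because $\det^{1/d}$ has these properties on positive semidefinite matrices.

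Let $\Pi$ be the Euclidean projection onto $\mathbb C$. The least-squares fit is $\Pi Y$, and the test statistic is

$$T=|Y-\Pi Y|^2/\tau^2 .$$

For convex $g$ we have $g+\mathbb C\subset\mathbb C$, so $T\le|\xi-\Pi\xi|^2$, with equality for affine $g$. For fixed $\alpha\in(0,1)$, the test therefore rejects when $T>c_\alpha$, the $(1-\alpha)$-quantile of $|\xi-\Pi\xi|^2$ given the design.

Given the design, there is a random integer $V$ such that $|\Pi\xi|^2\sim\chi^2_V$ and $|\xi-\Pi\xi|^2\sim\chi^2_{r-V}$ (Silvapulle and Sen 2001). The probabilities $P(V=k)$ are the chi-bar-square weights. The mean $\nu_r$ of $V$ is the statistical dimension of $\mathbb C$.

Put $a=1-2/d$ and

$$Z_r(f)=r^{-a}\sum_{i\le r}\xi_if(x_i).$$

Since $a>1/2$, we have $Z_r(f)\to0$ in probability for each fixed $f\in L^2$. "With high probability" (w.h.p.) means with probability tending to 1, over both design and noise. We use the Chernoff, Efron–Stein and Gaussian Poincaré inequalities in their standard forms (Boucheron, Lugosi, and Massart 2013).

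## 3 PRELIMINARY BOUNDS

### 3.1 Noise on Small Sets

**Lemma 1** For any $z_1,\ldots,z_k\in Q$, we have $E\sup_f|\sum_{i\le k}\xi_if(z_i)|\le Ck^a$, where $f$ ranges over the convex functions $2Q\to[-1,1]$.

*Proof.* These functions are 4-Lipschitz on $Q$. By Bronshtein (1976), they have an $\epsilon$-net in the supremum norm on $Q$ of logarithmic size at most $C\epsilon^{-d/2}$. Dudley's truncated chaining bound (Wainwright 2019, Chapter 5) bounds the expectation by $C(k\epsilon+\sqrt k\int_\epsilon^2t^{-d/4}dt)$. Take $\epsilon=k^{-2/d}$. □

Next we pass from mean-square bounds to pointwise bounds. Let $P$ be a parallelepiped with $5P\subset S^\circ$, and tile $5P$ by $5^d$ translates of $P$. Suppose that $f$ is convex on $5P$ and that $|f|\le b$ at one point of each tile. The convex hull of the points from the corner tiles contains $3P$, so $f\le b$ there. If $p$ is the point from the central tile and $x\in2P$, then $p'=p+(p-x)/2\in3P$ and $f(x)\ge3f(p)-2f(p')\ge-5b$.

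Let $\mathcal E(P)$ be the event that every tile holds at least $r|P|\min\rho/2$ design points. Its complement has probability at most $5^de^{-cr|P|}$. On $\mathcal E(P)$, the preceding argument gives

$$\sup_{2P}|f|\le C|P|^{-1/2}\,\|f\mathbb 1_{5P}\|_r.\tag{2}$$

The same bound always holds with $\|\cdot\|$ in place of $\|\cdot\|_r$.

**Lemma 2** There is a finite function $\omega$, with $\omega(\mu)\to0$ as $\mu\downarrow0$, such that for every $\mu>0$ and every Borel set $D\subset S$ with $|D|\le\mu$, w.h.p.

$$|Z_r(f\mathbb 1_D)|\le\omega(\mu)\|f\|_r\quad\text{for all }f\in\mathcal K.$$

*Proof.* We use a dyadic decomposition in the manner of Gao and Wellner (2017) and Kur et al. (2024). Write $S=\{\ell_1\ge0,\ldots,\ell_F\ge0\}$, where the $\ell_k$ are nonconstant affine functions bounded by 1 on $S$. The sets

$$B_m=\{x:2^{-m_k-1}<\ell_k(x)\le2^{-m_k}\text{ for all }k\},\qquad m\in\{0,1,\ldots\}^F,$$

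partition $S^\circ$. In the Euclidean norm $|v|_m=(\sum_k4^{m_k}(\nabla\ell_k\cdot v)^2)^{1/2}$, the set $B_m$ has diameter at most $\sqrt F$. Cover it by at most $C$ cubes for that norm, each of diameter $1/20$ and each meeting $B_m$. If $P$ is such a cube, then $2^{-m_k-2}<\ell_k<2^{-m_k+1}$ on $5P$. Hence $5P\subset S^\circ$ and $|P|\le C2^{-\max_km_k}$. We obtain parallelepipeds $P_1,P_2,\ldots$ covering $S^\circ$, whose volumes $v_j$ satisfy

$$\sum_jv_j^s<\infty\quad\text{for every }s>0.\tag{3}$$

Split $D\cap S^\circ$ into disjoint sets $D_j\subset P_j$, and let $k_j$ count the design points in $D_j$. Let $R$ be the supremum of $|Z_r(f\mathbb 1_D)|$ over $f\in\mathcal K$ with $\|f\|_r\le1$. Use (2) and Lemma 1 on $\mathcal E(P_j)$, and Cauchy–Schwarz on its complement. This gives $E(R\mid\text{design})\le\sum_jR_j$, where

$$R_j=r^{-a}\left(Cv_j^{-1/2}k_j^a+(rk_j)^{1/2}\mathbb 1_{\mathcal E(P_j)^c}\right).$$

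With $s=a-\frac12\in(0,\frac12)$, we have for every $r$

$$ER_j\le Cv_j^s+Cr^{-s}(rv_j)^{1/2}e^{-crv_j}\le Cv_j^s .$$

For fixed $j$, the strong law gives $\limsup_rR_j\le C_0v_j^{-1/2}\min(v_j,\mu)^a$ almost surely. Define

$$\omega(\mu)=2C_0\sum_jv_j^{-1/2}\min(v_j,\mu)^a .$$

By (3), $\omega$ is finite and $\omega(\mu)\to0$ as $\mu\downarrow0$. Also by (3), the tails of $\sum_jER_j$ are small uniformly in $r$, so $\sum_jR_j\le\omega(\mu)/2+o_P(1)$. Finally, $R$ is $r^{-s}$-Lipschitz in $\xi$, so its conditional variance is at most $r^{-2s}\to0$. □

### 3.2 Compactness and Smoothing

**Lemma 3** Let $O\subset S$ be open and convex, and let $M<\infty$. The convex functions on $O$ with $\|f\mathbb 1_O\|\le M$ form a compact set. Almost surely, every sequence of convex functions $f_k$ on $O$ with $\|f_k\mathbb 1_O\|_{r_k}\le M$ and $r_k\to\infty$ has a convergent subsequence. Along it, the limit $u$ satisfies, for every continuous $\Psi\ge0$,

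$$\int_O\Psi(x,u(x))\rho\,dx\le\liminf_k\frac1{r_k}\sum_{i\le r_k,\ x_i\in O}\Psi(x_i,f_k(x_i)).$$

*Proof.* Cover $O$ by countably many cubes $P$ with $5P\subset O$. Almost surely, each $\mathcal E(P)$ holds eventually and the empirical design measure converges weakly to $\rho$. By (2) the functions are locally uniformly bounded, hence locally uniformly Lipschitz, and the Arzelà–Ascoli theorem applies. Fatou's lemma gives closedness in the first assertion. For the inequality, multiply $\Psi$ by a continuous cutoff with compact support in $O$, pass to the limit, and let the cutoff increase to 1. □

**Lemma 4** For $u\in\mathcal K\cap L^2$ there are convex functions $u_t$, infinitely differentiable near $S$, such that $\sup_S|u_t|\le\sup|u|$, $\|u_t-u\|\to0$ and $\liminf A(u_t)\ge A(u)$ as $t\downarrow0$.

*Proof.* Let $X$ have a $C^\infty$ density with compact support in $S^\circ$, and put $u_t(x)=Eu((1-t)x+tX)$. Convexity, differentiability and the supremum bound are immediate. Convergence in $L^2$ follows from the continuity of translations and dilations in $L^2$. Discarding the singular part of the Hessian and using Jensen's inequality gives

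$$(\det D^2u_t(x))^{1/d}\ge(1-t)^2E\big[(\det D^2u)^{1/d}((1-t)x+tX)\big].$$

The function $(\det D^2u)^{1/d}\le\operatorname{tr}D^2u/d$ is locally integrable, and the right side converges to it in $L^1$ on compact subsets of $S^\circ$. □

## 4 NOISE AND CURVATURE

### 4.1 The Cell Problem

Let $\mathcal W_\delta$ consist of the functions $w:2Q\to[-\delta,\delta]$ for which $q+w$ is convex. For i.i.d. uniform points $U_i\in Q$, independent of the $\xi_i$, define

$$G_k(\delta)=E\sup_{w\in\mathcal W_\delta}\sum_{i\le k}\xi_iw(U_i),\qquad\beta=\inf_{\delta>0}\ \limsup_{k\to\infty}k^{-a}G_k(\delta).\tag{4}$$

**Lemma 5** We have $(2\pi)^{-3/2}\,\Gamma(1+2/d)\,\Gamma(1+d/2)^{2/d}\le\beta<\infty$.

*Proof.* Lemma 1, applied to $q+w$, gives finiteness. For the lower bound, put $s_i=\min\{\delta,\min_{j\ne i}q(U_i-U_j)\}$ and

$$w(x)=\max\Big\{0,\ \max_{i:\,\xi_i>0}\big(s_i-q(x-U_i)\big)\Big\}.$$

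Then $q+w$ is the maximum of $q$ and some affine functions, so $w\in\mathcal W_\delta$. Also $w(U_i)=s_i\mathbb 1\{\xi_i>0\}$, so $G_k(\delta)\ge kEs_1/\sqrt{2\pi}$. Let $v=\pi^{d/2}/\Gamma(1+d/2)$ be the volume of the unit ball. For $t<\delta$ we have $P(s_1>t)\ge(1-v(2t)^{d/2})_+^{k-1}$. Integrating gives $Es_1\ge(\frac12+o(1))\Gamma(1+2/d)(kv)^{-2/d}$. □

We need three further facts. First, by Jensen's inequality, deleting terms independently of the $\xi_i$ cannot increase an expected supremum. Thus $G_k$ is nondecreasing in $k$. Averaging the leave-one-out sums shows that $G_k/k$ is nonincreasing. Together these give

$$|G_k(\delta)-G_m(\delta)|\le G_m(\delta)\,|k-m|/m.\tag{5}$$

Second, let $L(z)=x_0+tH^{-1/2}z$, with $H$ positive definite, and suppose that the cell $P=L(Q)$ lies in $S$. Then

$$t^2|P|^a=|P|(\det H)^{1/d}.\tag{6}$$

Put $W(P)=\sup_{w\in\mathcal W_\delta}\sum_{x_i\in P}\xi_iw(L^{-1}x_i)$. If $\rho^-\le\rho\le\rho^+$ on $P$, for constants with $\rho^+|P|\le1$, then

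$$EG_{N^-}(\delta)\le EW(P)\le EG_{N^+}(\delta),\qquad N^\pm\sim\operatorname{Bin}(r,\rho^\pm|P|).\tag{7}$$

Indeed, the design in $P$ can be thinned to $N^-$ uniform points, and it has the law of a thinning of $N^+$ uniform points.

Third, for any nonrandom class of functions $p$ bounded by $b$, the Efron–Stein inequality gives

$$\operatorname{Var}\Big(\sup_pZ_r(p)\Big)\le2b^2r^{1-2a}.\tag{8}$$

### 4.2 Main Theorem

**Theorem 6** Let $\eta>0$.

(a) For every $u\in\mathcal K\cap L^2$ and $M<\infty$, there is an open neighborhood $\mathcal N\subset\mathcal K$ of $u$ such that w.h.p.

$$Z_r(f)\le\beta A(u)+\eta\quad\text{for all }f\in\mathcal N\text{ with }\|f\|_r\le M.$$

(b) For every smooth convex $u$, there is $K<\infty$ such that w.h.p. some $f\in\mathcal K$ satisfies

$$\sup|f-u|\le Kr^{-2/d}\quad\text{and}\quad Z_r(f)\ge\beta A(u)-\eta.$$

*Proof.* (a) Choose $\mu>0$ with $M\omega(2\mu)\le\eta/3$, and an open set $O$ with compact closure in $S^\circ$ and $|S\setminus O|\le\mu$. The function $I_\theta=\rho^a\det(D^2u+\theta I)^{1/d}$ is integrable on $O$. By dominated convergence, we can choose $\theta>0$ with

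$$(\beta+\theta)\int_O(I_\theta+\theta)\le\beta A(u)+\eta/3 .$$

Then choose $\delta$ with $\limsup_kk^{-a}G_k(\delta)<\beta+\theta$.

Almost every $x_0\in O$ is a Lebesgue point of $I_\theta$ at which $u$ has a second-order Taylor polynomial $u_{x_0}$. At such a point, form the cell $P=L(Q)$ with $H=D^2u(x_0)+\theta I$, and put $\rho^+=\max_P\rho$. For all small $t$ we have $2P\subset O$, $\rho^+|P|\le1$,

$$\sup_{2P}|u-u_{x_0}|\le\delta t^2/2,\qquad(\rho^+)^a(\det H)^{1/d}|P|\le\int_P(I_\theta+\theta).$$

Outside a set of centers of arbitrarily small measure, these cells have bounded eccentricity. Vitali's covering theorem therefore gives finitely many disjoint such cells that cover $O$ except for a set of volume at most $\mu$. Let $\mathcal N$ be the set of $f\in\mathcal K$ with $\sup_{2P}|f-u|<\delta t^2/2$ for each chosen cell.

Take $f\in\mathcal N$ and a chosen cell, and put $w=t^{-2}(f-u_{x_0})\circ L$. Then $|w|\le\delta$ on $2Q$. Moreover, $q+w$ differs by an affine function from the convex function $t^{-2}(f+\theta q)\circ L$. Thus $w\in\mathcal W_\delta$, and

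$$Z_r(f\mathbb 1_P)\le Z_r(u_{x_0}\mathbb 1_P)+t^2r^{-a}W(P).$$

The right side does not depend on $f$. By (5)–(8), it is at most

$$(\beta+\theta)t^2(\rho^+|P|)^a+o_P(1)\le(\beta+\theta)\int_P(I_\theta+\theta)+o_P(1).$$

Sum over the cells, and apply Lemma 2 to the rest of $S$, whose volume is at most $2\mu$.

(b) If $A(u)=0$, take $f=u$. Otherwise fix $\theta\in(0,1)$. We first modify the cell perturbations so that they can be glued together. Let $\chi:\mathbb R^d\to[0,1]$ be a $C^\infty$ function that vanishes on $Q$ and equals 1 outside a compact subset of the interior of $(1+\theta)Q$. Choose $\delta>0$ with $3\delta D^2\chi\preceq\theta I$. For $w\in\mathcal W_\delta$, define on $(1+\theta)Q$

$$\tilde w=\max\{0,\ w+\delta-3\delta\chi\}.$$

Then $0\le\tilde w\le2\delta$, $\tilde w=w+\delta$ on $Q$, and $\tilde w=0$ near the boundary of $(1+\theta)Q$. Furthermore,

$$(1+\theta)q+\tilde w=\max\{(1+\theta)q,\ (q+w)+(\theta q-3\delta\chi)+\delta\}\quad\text{is convex.}\tag{9}$$

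By continuity, there are finitely many disjoint open cubes $O_l\subset S^\circ$, positive definite matrices $H_l$ and numbers $\rho_l>0$ such that $D^2u\succeq(1+\theta)H_l$ and $\rho\ge\rho_l$ on $O_l$, and

$$\sum_l\rho_l^a(\det H_l)^{1/d}|O_l|\ge(1+\theta)^{-2}A(u).$$

By (4), we can fix an integer $m\ge\theta^{-2}$ with $G_m(\delta)\ge(1-\theta)\beta m^a$.

In $O_l$, use cells $P=L(Q)$ with matrix $H_l$ and volume $m/(r\rho_l)$. Their scale $t$ satisfies $t^2=O(r^{-2/d})$. Place them on a lattice so that the enlarged cells $(1+\theta)P$ lie in $O_l$ and have disjoint interiors. There is room for $(1+o(1))(1+\theta)^{-d}|O_l|/|P|$ of them.

Consider all functions $p$ that equal $t^2\tilde w\circ L^{-1}$ on each enlarged cell, with a separate choice of $w$ for each cell, and vanish elsewhere. They satisfy $|p|\le Kr^{-2/d}$. By (9) and $D^2u\succeq(1+\theta)H_l$, the function $u+p$ is convex on each enlarged cell. It equals $u$ near the cell boundaries, so it is locally convex, and hence convex.

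The supremum of $Z_r(p)$ is a sum of suprema over the cells. In each cell, delete the terms with $x_i\notin P$. Then (5), (7) and (6) show that the expected contribution of the cell is at least

$$r^{-a}t^2EW(P)\ge r^{-a}t^2(1-\theta)^2\beta m^a=(1-\theta)^2\beta\rho_l^a(\det H_l)^{1/d}|P|.$$

Therefore

$$\liminf_rE\sup_pZ_r(p)\ge(1-\theta)^2(1+\theta)^{-d-2}\beta A(u).$$

For small $\theta$, the right side exceeds $\beta A(u)-\eta/2$. The result follows from (8) and $Z_r(u)\to0$. □

Part (b) and Lemma 2 give $\beta A(u)\le\omega(|S|)\|u\|$ for smooth convex $u$. Lemma 4 extends this to $\mathcal K\cap L^2$. Hence the constants

$$\Lambda_2=\sup\{A(u):u\in\mathcal K,\ \|u\|\le1\},\qquad\Lambda_\infty=\sup\{A(u):u\in\mathcal K,\ |u|\le1\}$$

are finite. They are positive because $A(q)>0$.

**Corollary 7** Let $g^-\le g^+$ be continuous on $S$, and suppose that $\mathcal U=\{u\in\mathcal K:g^-\le u\le g^+\}$ is nonempty. Put $e(f)=(f-g^+)_++(g^--f)_+$. Given $\eta>0$ and an open set $\mathcal O\supset\mathcal U$, there is $\theta\in(0,1]$ such that w.h.p. every $f\in\mathcal K$ with $\|e(f)\|_r\le\theta$ lies in $\mathcal O$ and satisfies $Z_r(f)\le\beta\sup_{\mathcal U}A+\eta$.

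*Proof.* The sets $\mathcal U_\theta=\{u\in\mathcal K:\|e(u)\|\le\theta\}$ are compact, by Lemma 3 and Fatou's lemma, and they decrease to $\mathcal U$. Cover $\mathcal U$ by finitely many neighborhoods from Theorem 6(a), taken inside $\mathcal O$ and with $M=1+\max|g^\pm|$. Their union contains $\mathcal U_\theta$ for some $\theta\in(0,1]$. Almost surely, for all large $r$, it also contains every $f\in\mathcal K$ with $\|e(f)\|_r\le\theta$. Otherwise Lemma 3 would produce a limit in $\mathcal U_\theta$ outside this open union. □

## 5 THE TEST AND THE FIT

### 5.1 A Linear Function

Put $\varepsilon_r=\beta r^{-2/d}$. We treat an affine function together with its local perturbations.

**Theorem 8** For $h\in L^2$, the functional

$$J(u)=A(u)-\tfrac12\|u-h\|^2$$

has a unique maximizer $u_h$ in $\mathcal K\cap L^2$. If $g=\ell+\tau\varepsilon_rh$ with $\ell$ affine, then

$$\left\|\frac{\Pi Y-\ell}{\tau\varepsilon_r}-u_h\right\|_r\to0\ \text{ in probability},\qquad T=|\xi|^2-2r\varepsilon_r^2\,\big(J(u_h)+o_P(1)\big).$$

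*Proof.* The supremum $J^*$ of $J$ is finite because $A(u)\le\Lambda_2\|u\|$. By Lemma 4, there is a maximizing sequence of smooth functions $v_k$. Concavity of $A$ gives

$$J\big(\tfrac{u+v}2\big)\ge\tfrac12J(u)+\tfrac12J(v)+\tfrac18\|u-v\|^2 .$$

Hence there is at most one maximizer, and $v_k$ converges in $L^2$ to some $u_h$. By Lemma 3, it also converges in $\mathcal K$. Apply Theorem 6(a) at $u_h$, with $M=1+\sup_k\|v_k\|$, and Theorem 6(b) at $v_k$. For all large $k$ this yields $\beta A(v_k)-\eta\le\beta A(u_h)+\eta$. Since $\eta$ is arbitrary, $J(u_h)=J^*$.

Write $\Pi Y=\ell+\tau\varepsilon_r\hat f$. Expanding the sum of squares shows that $\hat f$ maximizes

$$J_r(f)=Z_r(f)/\beta-\tfrac12\|f-h\|_r^2$$

over $\mathcal K$, and that $T=|\xi|^2-2r\varepsilon_r^2\,(J_r(\hat f)-Z_r(h)/\beta)$.

Fix $\eta>0$. By Lemma 2, there is $M$ such that w.h.p. $J_r(f)<J^*$ whenever $\|f\|_r>M$. For each $u\in\mathcal K$ with $\|u\|\le M$, take a neighborhood from Theorem 6(a). Shrink it so that w.h.p. $\|f-h\|_r^2\ge\|u-h\|^2-\eta$ throughout it. To do so, choose a compact subset of $S^\circ$ that carries all but $\eta/2$ of $\|u-h\|^2$, require $f-u$ to be uniformly small there, and use the law of large numbers. By Lemma 3, finitely many of these neighborhoods eventually contain every $f\in\mathcal K$ with $\|f\|_r\le M$. Thus w.h.p. $J_r(\hat f)\le J^*+C\eta$.

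Now fix $k$ with $J(v_k)\ge J^*-\eta$ and $\|v_k-u_h\|^2\le\eta$. Theorem 6(b) at $v_k$ gives w.h.p. a function $f$ with $\|f-v_k\|_r=o(1)$ and $J_r(f)\ge J^*-C\eta$. So $J_r(\hat f)\to J^*$ in probability, which proves the formula for $T$. By strong concavity, w.h.p.

$$\tfrac12\|\hat f-f\|_r^2\le J_r(\hat f)-J_r(f)\le C\eta .$$

Hence w.h.p. $\|\hat f-u_h\|_r^2\le C\eta$, where $C$ does not depend on $\eta$. □

For $h=0$, homogeneity gives $\|u_0\|=\Lambda_2$ and $A(u_0)=\Lambda_2^2>0$. The fit to pure noise therefore takes a fixed curved shape. Let $\mathbf u\in\mathbb R^r$ be the unit vector in the direction of $(u_0(x_i))_{i\le r}$, and let $z_\alpha$ be the upper $\alpha$-quantile of $N(0,1)$.

**Corollary 9** The following hold in probability.

(a) $\nu_r/r^{1-4/d}\to\beta^2\Lambda_2^2$.

(b) $|\Pi\xi|-\sqrt{\nu_r}-\mathbf u^T\xi\to0$.

(c) Given the design, $(V-\nu_r)/\sqrt{2\nu_r}\Rightarrow N(0,1)$.

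(d) $(c_\alpha-r+\nu_r)/\sqrt{2r}\to z_\alpha$.

*Proof.* Expectations in this proof are conditional on the design. Put $F(\xi)=|\Pi\xi|$. Theorem 8 gives $F=\sqrt r\,\varepsilon_r(\Lambda_2+o_P(1))$, which tends to infinity. Since $F$ is 1-Lipschitz, $\nu_r-(EF)^2=\operatorname{Var}F\le1$. This proves (a), and also $\sqrt{\nu_r}-EF\to0$.

Almost everywhere $\nabla F=\Pi\xi/|\Pi\xi|$, and $|\nabla F-\mathbf u|\to0$ in probability by Theorem 8. The Gaussian Poincaré inequality gives $\operatorname{Var}(F-\mathbf u^T\xi)\le E|\nabla F-\mathbf u|^2\to0$. This proves (b).

By (b), $(\chi_V^2-\nu_r)/\sqrt{2\nu_r}\Rightarrow N(0,2)$. As $E(\chi_V^2-V)^2=2\nu_r$, it follows that $V/\nu_r\to1$. Conditioning on $V$ and using the central limit theorem gives

$$Ee^{it(\chi_V^2-\nu_r)/\sqrt{2\nu_r}}=e^{-t^2/2}\,Ee^{it(V-\nu_r)/\sqrt{2\nu_r}}+o_P(1),$$

which proves (c). Finally, $|\xi-\Pi\xi|^2=|\xi|^2-F^2=|\xi|^2-\nu_r+o_P(\sqrt r)$, which proves (d). □

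By (b), the test of linearity against convexity based on $|\Pi Y|$ is asymptotically equivalent, at $g=0$, to a $z$-test on the single contrast $\mathbf u$. By (a) and (d), using the ordinary $\chi_r^2$ critical value for $T$ gives limiting size $\alpha$ when $5\le d\le7$. The limiting size is $P(N(0,1)>z_\alpha+\beta^2\Lambda_2^2/\sqrt2)$ when $d=8$, and it is 0 when $d\ge9$.

### 5.2 Non-Convex Functions

Define the distance from convexity at the design points, and its critical squared scale, by

$$\Delta_r(g)=\|g-\Pi g\|_r,\qquad\gamma_r=2\beta\tau r^{-2/d}.$$

**Theorem 10** Suppose that $n=o(r^{4/d})$. Let $B>0$ and $\eta\in(0,1)$.

(a) Let $u$ be smooth and convex. Suppose that $\|g-u\|_r^2=O_P(\gamma_r)$ and $\Delta_r(g)^2=\|g-u\|_r^2+o_P(\gamma_r)$. Then

$$\frac{\tau^2}{r}(T-c_\alpha)=\Delta_r(g)^2-\gamma_rA(u)+o_P(\gamma_r).$$

(b) Given the design, consider all $g$ with $|g|\le B$ and $\Delta_r(g)^2\ge(1+\eta)B\Lambda_\infty\gamma_r$. The infimum of the power over these functions tends to 1 in probability.

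(c) There are a convex $C^\infty$ function $u$ and a continuous function $\varphi$ such that $g=u+\sqrt{\gamma_r}\,\varphi$ satisfies $|g|\le B$ and $\Delta_r(g)^2\ge(1-\eta)B\Lambda_\infty\gamma_r$ w.h.p., while the power at $g$ tends to 0. If $\rho$ is $C^\infty$, then so is $\varphi$.

*Proof.* By Corollary 9, $c_\alpha-|\xi|^2=O_P(r^{1/2}+r^{1-4/d})$. Since $\tau\le\sigma$ and $d\ge5$, this is $o_P(r\gamma_r/\tau^2)$. It therefore suffices to study

$$\frac{\tau^2}r(T-|\xi|^2)=\min_{f\in\mathcal K}\Big\{\|g-f\|_r^2-\frac{\gamma_r}\beta Z_r(f)\Big\}+\frac{\gamma_r}\beta Z_r(g).\tag{10}$$

Given the design, $Z_r(g)$ is centered with variance $r^{1-2a}\|g\|_r^2$. So the last term is $o_P(\gamma_r)$, uniformly over bounded $\|g\|_r$.

Fix $\zeta>0$ and a band $g^-\le g^+$, and apply Corollary 7 with tolerance $\beta\zeta$. Let $\|e(g)\|_r\le\theta/2$. If $\|f-g\|_r\le\theta/2$, then $Z_r(f)\le\beta(\sup_{\mathcal U}A+\zeta)$. If $\|f-g\|_r>\theta/2$, then Lemma 2 gives $Z_r(f)\le C\|f-g\|_r^2$, with $C$ depending on $\theta$ and the band. Thus, on an event of high probability that does not depend on $g$, the minimum in (10) is at least

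$$(1-C\gamma_r)\Delta_r(g)^2-\gamma_r\Big(\sup_{\mathcal U}A+\zeta\Big).\tag{11}$$

Taking $g^\pm=\pm B$ and $\zeta<\eta B\Lambda_\infty$ proves (b). Taking $g^\pm=u$ proves the lower bound in (a).

For the upper bound in (a), insert into (10) the function $f$ from Theorem 6(b). The condition on $n$ says that $r^{-4/d}=o(\gamma_r)$. Therefore $\|g-f\|_r^2=\|g-u\|_r^2+o_P(\gamma_r)$, and (a) follows.

For (c), use Lemma 4, shrink the resulting function slightly, and add a small multiple of $q$. This gives a strongly convex $C^\infty$ function $v$ with $\max|v|<B$ and $A(v)>(1-\eta)B\Lambda_\infty$. Let $\ell$ be its tangent plane at an interior point. Let $\chi$ be a convex nondecreasing $C^\infty$ function with $\chi(s)=0$ for $s\le t$ and $\chi(s)=s-2t$ for $s\ge3t$. The function $u=\ell+\chi(v-\ell)$ is convex, and it is affine on an open ball $O\subset S$. It is within $2t$ of $v$, and has the same Hessian outside a set that shrinks to a point as $t\downarrow0$. For small $t$, we thus still have $\max|u|<B$ and $A(u)>(1-\eta)B\Lambda_\infty$.

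Take a nonzero $C^\infty$ function $\psi\ge0$ with compact support in $O$. Put $\varphi=-\operatorname{tr}D^2\psi/\rho$, scaled so that

$$(1-\eta)B\Lambda_\infty<\|\varphi\|^2<A(u).$$

Integration by parts gives $\int\varphi w\rho\le0$ for every convex $w$ on $O$. Since $f-u$ is convex on $O$ for each $f\in\mathcal K$, Lemma 3 and weak convergence of the design measure imply that, almost surely,

$$\langle\varphi,f-u\rangle_r\le o(1)\,\|f-u\|_r\quad\text{uniformly in }f\in\mathcal K.$$

Expanding the square gives $\|g-f\|_r^2\ge\gamma_r(\|\varphi\|_r^2-o(1))$, and $f=u$ attains $\gamma_r\|\varphi\|_r^2$. Hence $\Delta_r(g)^2=\gamma_r(\|\varphi\|^2+o(1))$. Part (a) applies and shows that w.h.p. $T<c_\alpha$. □

The exact detection radius is therefore $(2\beta\sigma B\Lambda_\infty)^{1/2}\,n^{-1/4}\,r^{-1/d}$. Since $2/(d+4)>1/d$, the following standard net argument shows that another test does polynomially better.

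**Proposition 11** Let $n$ and $B$ be fixed, and let $0<\kappa<2/(d+4)$. There is a test whose conditional rejection probability tends to 0 uniformly over all convex $g$, and to 1 uniformly over all $g$ with $|g|\le B$ and $\Delta_r(g)\ge r^{-\kappa}$. Both limits are in probability.

*Proof.* Put $t=r^{-\kappa}/10$, fix a small $s>0$, and use the cells $P_j$ of Lemma 2. By (3), at most $Cr^s$ of them have $v_j\ge r^{s-1}$. With high probability, each of these satisfies $\mathcal E(P_j)$ and holds at most $Crv_j$ design points. The other cells have total volume at most $Cr^{-(1-s)^2}$, so w.h.p. they hold at most $r^{2s}$ points.

On each large cell, use (2) and Bronshtein's bound at accuracy $ctr^{-s/2}v_j^{-1/2}$. Use a grid for the remaining coordinates. This gives a $t$-net $\mathcal M$ of $\{y\in\mathbb C:\|y\|_r\le B+1\}$, which we may take inside that set. Its logarithmic size is at most

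$$Cr^{s+sd/4}t^{-d/2}+Cr^{2s}\log r=o(rt^2)$$

when $s$ is small. By a union bound, with probability tending to 1 uniformly in $g$,

$$2\tau|\langle\xi,g-y\rangle_r|\le t\|g-y\|_r\quad\text{for all }y\in\mathcal M.$$

Also $\|\xi\|_r^2=1+o_P(t^2)$, since $\kappa<1/4$.

Reject when both $\|Y\|_r^2\le\tau^2+(B+\frac12)^2$ and $\min_{y\in\mathcal M}\|Y-y\|_r^2>\tau^2+3t^2$. If $\|g\|_r>B+1$, the first condition fails w.h.p. If $g$ is convex and $\|g\|_r\le B+1$, the minimum is w.h.p. at most $\tau^2+(2+o(1))t^2$. Under the stated alternatives, w.h.p. the first condition holds and the minimum is at least $\tau^2+(90-o(1))t^2$. □

### 5.3 A Strongly Convex Function

Near the boundary of $S$, the fit can gain curvature by bending upward. Applying Theorem 6 on small boxes turns this into a lower bound on its error.

**Theorem 12** Suppose that $\rho$ is uniform and $n$ is fixed. Let $g$ be a fixed smooth function with $D^2g$ positive definite on $S$. Then there is $c>0$ such that w.h.p.

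$$\|\Pi Y-g\|_r^2\ge c\,r^{-5/(2d)}.$$

*Proof.* Choose coordinates so that $S$ lies in the half-space where the first coordinate is nonnegative, with the origin in the relative interior of a facet. Put $t=r^{-1/(2d)}$, $R=[0,1]^d$, $H=D^2g(0)$ and $u(z)=z^THz/2$. Let $\hat g\in\mathcal K$ represent $\Pi Y$.

Consider a box $x_0+tR\subset S$ with $x_0$ in this facet. From $\hat g$ and $g$, subtract the tangent plane of $g$ at $x_0$, substitute $x=x_0+tz$, and divide by $t^2$. Call the resulting functions $F$ and $\tilde g$. The box holds $k=(\rho+o_P(1))\sqrt r$ design points. Given $k$, their rescaled positions are i.i.d. uniform on $R$. We now use the results of Sections 3 and 4, and their notation, for the polytope $R$ with these $k$ points.

Expanding the sum of squares shows that $F$ maximizes

$$\lambda_rZ_k(f)-\|f-\tilde g\|_k^2,\qquad\lambda_r=2\tau t^{-2}k^{-2/d}\to\lambda=2\tau\rho^{-2/d},\tag{12}$$

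among convex $f$ on $R^\circ$ that agree with $F$ near all faces of $R$ other than $\{z_1=0\}$. Indeed, any such change keeps $\hat g$ convex on $S^\circ$. We show that $F$ cannot be close to $u$.

Let $\psi(z)=(1-z_1)^2\prod_{j\ge2}z_j^2(1-z_j)^2$. Every second partial derivative of $\psi$ integrates to zero over $R$, except $\partial_{11}\psi$, whose integral is positive. Hence

$$\frac{d}{db}A(u+b\psi)\Big|_{b=0}=\frac1d(\det H)^{1/d}(H^{-1})_{11}\int_R\partial_{11}\psi>0 .$$

We can therefore fix $b>0$, and then $\eta\in(0,1)$, such that $v=u+b\psi$ is convex and

$$\lambda\big(\beta A(v)-\beta A(u)-3\eta\big)>(b\|\psi\|+3\eta)^2.\tag{13}$$

Put $M=4+\max|u|+\max|v|$. Choose a compact set $K\subset R^\circ$ with $2M\omega(|R\setminus K|)\le\eta$, and choose $\kappa\in(0,\eta)$ with $b\psi\ge3\kappa$ on $K$.

The convex functions $f$ with $f\le u+\kappa$ on $K$ and $f\ge u-\kappa/2$ on $R^\circ$ form a neighborhood of $u$. To see this for the second condition, let $o$ be the center of $R$ and use

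$$f(z)\ge2f\big(z+s(o-z)\big)-f\big(z+2s(o-z)\big)$$

with a small fixed $s>0$. By Corollary 7, there is $\theta\in(0,\eta)$ such that w.h.p. the inequality $\|F-u\|_k\le2\theta$ implies

$$F\le u+\kappa\text{ on }K,\qquad F\ge u-\kappa/2\text{ on }R^\circ,\qquad Z_k(F)\le\beta A(u)+\eta.\tag{14}$$

Restrict $x_0$ to a fixed neighborhood of the origin, small enough that $|\tilde g-u|\le\theta$ for all large $r$.

Suppose that $\|F-\tilde g\|_k\le\theta$, so that (14) holds. Let $f$ be given by Theorem 6(b) at $v-\kappa$, and put $F'=\max(F,f)$. For large $k$, we have $F'=F$ wherever $b\psi<\kappa/4$, so $F'$ is admissible in (12). We also have $F'=f$ on $K$. By Lemma 2,

$$Z_k(F')\ge Z_k(f)-\eta\ge\beta A(v)-2\eta .$$

Moreover, w.h.p.

$$\|F'-\tilde g\|_k^2-\|F-\tilde g\|_k^2\le\|f-\tilde g\|_k^2\le(b\|\psi\|+3\eta)^2.$$

By (13), $F'$ has a strictly larger value than $F$ in (12), a contradiction.

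Thus w.h.p. $\|F-\tilde g\|_k>\theta$, and the box contributes at least $(k/r)t^4\theta^2\ge ct^{d+4}$ to $\|\Pi Y-g\|_r^2$. The events used have the same probability for every box. There are at least $ct^{1-d}$ disjoint boxes, and by Markov's inequality w.h.p. at least half of them contribute. The total is at least $ct^5$. □

For $d\ge7$ we have $5/(2d)<4/(d+4)$. The fit is then polynomially slower than the minimax rate $r^{-4/(d+4)}$ for bounded convex functions on a polytope (Han and Wellner 2016). The comparison also holds in our empirical loss. For bounded convex $g$, the bounds in the proof of Proposition 11 show that the net point nearest to $Y$ has squared error $O_P(r^{-2\kappa})$, where $\kappa<2/(d+4)$ is arbitrary.

## 6 DISCUSSION

First, the likelihood-ratio test is calibrated at a linear function, but a curved function lets the fit absorb far more noise. Theorem 10 shows that this surplus is subtracted from the evidence against convexity. Curvature in one part of the domain can thus conceal a smooth violation in another.

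Second, the results support the advice of Jian, Henderson, and Hunter (2014) to keep the design modest. For a total budget $N=nr$, the squared detection radius is $2\beta\sigma B\Lambda_\infty N^{-1/2}r^{1/2-2/d}$. In the range $n=o(r^{4/d})$, spreading a fixed budget over more points makes the test less sensitive.

Finally, several questions remain open. The constants $\beta$, $\Lambda_2$ and $\Lambda_\infty$ are defined by optimization problems, and we have no closed forms for them. We have not proved an upper bound matching Theorem 12. The proofs also do not cover $d\le4$, domains with curved boundary, Latin hypercube designs, unknown variance, or the correlated errors produced by common random numbers.
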